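# When Smooth Subgradients without Ranks Determine the G-Subdifferential and the Clarke Subdifferential

Claude

*Autonomous unpublished manuscript*

The sequential formulae for the G-subdifferential, the singular G-subdifferential and the Clarke subdifferential in a β-smooth Banach space use both the β-subgradients and their ranks. We prove that the β-subgradients alone determine these objects for all continuous functions if and only if every $\beta^*$-null sequence of functionals is norm null. When this condition fails and the space is separable, we construct a family of uniformly continuous functions that have the same β-subdifferential at every point. Outside one countable union of hyperplanes, this family realizes the three subdifferentials of every continuous function.

## 1. Introduction

Let $X$ be a β-smooth Banach space and let $f$ be lower semicontinuous. A functional belongs to $D^-_{\beta,k}f(x)$, the set of β-subgradients of *rank* $k$, if it equals $g'(x)$ for some β-smooth $g$ such that $g$ is $k$-Lipschitz near $x$ and $f-g$ has a local minimum at $x$. The union over $k>0$ is $D^-_\beta f(x)$. Further terminology is recalled in Section 2. For $c>0$ put

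$$L_cf(x)=\{w^*\text{-}\lim q_j;\ q_j\in D^-_{\beta,c}f(x_j),\ x_j\to_f x\},$$

$$L^\infty_cf(x)=\{w^*\text{-}\lim \lambda_j^{-1}q_j;\ q_j\in D^-_{\beta,\lambda_jc}f(x_j),\ x_j\to_f x,\ \lambda_j\to\infty\},$$

where $x_j\to_f x$ means that $x_j\to x$ and $f(x_j)\to f(x)$. Extending work of Borwein and Ioffe [4], Ivanov ([9], Theorem 1.6 and Proposition 1.7) proved that

$$\partial_Gf(x)=\bigcup_{c>0}\mathrm{cl}^*L_cf(x),\qquad \partial^\infty_Gf(x)=\bigcup_{c>0}\mathrm{cl}^*L^\infty_cf(x),\tag{1}$$

$$\partial_Cf(x)=\overline{\mathrm{co}}^*\big(\partial_Gf(x)+\partial_G^\infty f(x)\big).\tag{2}$$

These formulae, and the fact that $0\in\partial_G^\infty f(x)$, are all that our proofs need about the three subdifferentials.

For the Fréchet bornology the rank of a subgradient is essentially its norm. So for continuous $f$ the only input of (1) and (2) is then the multifunction $D^-_\beta f$. For other bornologies the rank is an additional datum, and the Remark in [9] suggests that there is no way around it.

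It is known that ranks cannot just be erased from (1); see [4]. An earlier result of this kind is due to Treiman [12]. The lower limit of the contingent cones equals the Clarke tangent cone in finite dimensions, but may be strictly smaller in general. See [11] for the history and [10] for bornological tangent cones. Such examples show that one particular expression gives the wrong answer. They leave open whether another procedure, for instance one that recognizes and discards the misleading subgradients, recovers $\partial_Cf$ from $D^-_\beta f$.

We show that no such procedure exists under the following condition.

**(J)** *Some $\beta^*$-null sequence in $X^*$ is not norm null.*

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. The lower Dini–Hadamard derivative is

$$d^-f(x,h)=\liminf_{t\downarrow0,\ h'\to h}\frac{f(x+th')-f(x)}t .$$

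**Theorem 1.1.** *Let $X$ be separable and β-smooth, assume (J), and let $\omega$ be a modulus. There is a set $E\subset X$, covered by countably many closed hyperplanes, with the following property. To each continuous $\varphi:X\to\mathbb R$ one can assign $f_\varphi:X\to[0,1]$, with $|f_\varphi(x)-f_\varphi(y)|\le\omega(\|x-y\|)$, so that*

(i) *for every $x\in X$, neither $D^-_\beta f_\varphi(x)$ nor $d^-f_\varphi(x,\cdot)$ depends on $\varphi$;*

(ii) *for every $x\in X\setminus E$,*
$$\partial_Gf_\varphi(x)=\partial_G\varphi(x),\qquad\partial^\infty_Gf_\varphi(x)=\partial^\infty_G\varphi(x),\qquad\partial_Cf_\varphi(x)=\partial_C\varphi(x).$$

Thus one and the same β-subdifferential is compatible, on a residual set, with every Clarke subdifferential that a continuous function can have. Condition (J) is the exact obstruction, in nonseparable spaces as well.

**Theorem 1.2.** *For a β-smooth Banach space $X$ the following are equivalent.*

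(a) *Every $\beta^*$-null sequence in $X^*$ is norm null.*

(b) *For all lower semicontinuous $f$, (1) remains true when each $D^-_{\beta,k}f(y)$ is replaced by $D^-_\beta f(y)\cap kB_{X^*}$.*

(c) *If $f,g:X\to\mathbb R$ are continuous and $D^-_\beta f=D^-_\beta g$ on $X$, then $\partial_Gf=\partial_Gg$ on $X$.*

(d) *Statement (c) holds with $\partial_G^\infty$ in place of $\partial_G$.*

(e) *Statement (c) holds with $\partial_C$ in place of $\partial_G$.*

**Corollary 1.3.** *Let $X$ be β-smooth. Suppose that $X$ is not Asplund, or that $\dim X=\infty$ and β is the Hadamard bornology. Then (J) holds, so (b)–(e) all fail.*

In particular, Theorem 1.1 applies to the Hadamard bornology on every infinite dimensional separable Banach space, including $\ell_2$. It also applies to $L^1[0,1]$, the motivating space of [9], with every bornology for which that space is smooth, such as the weak Hadamard one [3].

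Both theorems come from a construction in which prescribed subgradients are switched on and off by changing only their ranks.

**Proposition 1.4.** *Let $X$ be β-smooth, assume (J), and let $\omega$ be a modulus. Let $(h_i)$ be a dense sequence in a closed subspace $Y\subset X$, with $h_1=0$. Let $(z_k)\subset X$ and $(p_k)\subset X^*$ be arbitrary. There are a set $E\not\ni0$, covered by countably many closed hyperplanes, and functions $f_A:X\to[0,1]$, $A\subset\mathbb N$, with modulus of continuity $\omega$, such that:*

(i) *$D^-_\beta f_A(x)$ and $d^-f_A(x,h)$ do not depend on $A$, for all $x\in X$ and $h\in Y$.*

(ii) *If $k\in A$, there is $z_k'$ with $\|z'_k-z_k\|<1/k$ and $p_k\in D^-_{\beta,l}f_A(z'_k)$ for all $l>\|p_k\|$.*

(iii) *If $x_j\to x\notin E$ and $q_j\in D^-_{\beta,l_j}f_A(x_j)$, then along a subsequence one of the following holds:*

- (iii.1) *$l_j\to\infty$ and $l_j^{-1}q_j\to0$ pointwise on $Y$;*
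- (iii.2) *there are $k_j\in A$ with $k_j\to\infty$, $z_{k_j}\to x$, $\|p_{k_j}|_Y\|\le2l_j$, and $q_j(h_i)=p_{k_j}(h_i)$ for $i\le k_j$.*

**Remark.** The exceptional set in Theorem 1.1 has to be dense. Indeed, $D^-_\beta f\subset\partial_Gf$, so two different linear functions $\varphi$ show that the common β-subdifferential is empty off $E$, whereas its domain is dense. Nor can $\omega$ be linear, since two Lipschitz functions with the same lower Dini–Hadamard derivatives differ by a constant. We do not know whether Theorem 1.1 holds without separability.

Benoist [1] constructed continuous functions on the line that share their proximal subdifferential and do not differ by a constant. In finite dimensions such functions necessarily share their Clarke subdifferential too, so the phenomenon here is different. We borrow two classical devices. One is the Takagi–van der Waerden series of sawtooth functions, whose subdifferentials are studied in [7]. The other is the use of a $w^*$-null sequence to build a supremum that is Gâteaux but not Fréchet differentiable, as in Borwein and Fabian [2].

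Section 2 develops the construction and ends with the proof of Proposition 1.4. Theorems 1.1 and 1.2 and Corollary 1.3 are derived in Section 3.

## 2. Preliminaries. Steep functions

We use the terminology of [9]. A *bornology* β is a directed family of closed, bounded, symmetric sets that covers $X$ and is stable under positive multiples. Uniform convergence on its members defines the topology $\beta^*$ on $X^*$. A function is *β-smooth* if it is Gâteaux differentiable everywhere, its difference quotients at each point converge uniformly over directions in each member of β, and its derivative is norm-to-$\beta^*$ continuous. The space is *β-smooth* if it has a Lipschitz β-smooth bump function. We write $B(x;r)$ and $B^\circ(x;r)$ for closed and open balls, and $t_+=\max\{t,0\}$.

Throughout this section the assumptions of Proposition 1.4 are in force.

The functions $f_A$ will have subgradients only on certain thin closed sets, and will decrease at an infinite rate at all other points. At each stage we have finitely many approximations. We make each of them steep outside a thin set of valleys, and then copy its valleys into all the others, so that they cannot be told apart there (Lemmas 2.4 and 2.5). We then insert one switch, whose two positions have the same subgradients with very different ranks (Lemma 2.6).

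**Lemma 2.1.** *There is a biorthogonal system $(e_m,e_m^*)$ such that $\|e_m^*\|=1$, $\|e_m\|\le3$, $e_m^*(h_i)=0$ for $i\le m$, and $e_m^*\to0$ in $\beta^*$.*

**Proof.** By (J) there is a normalized $\beta^*$-null sequence $(y_n^*)$. Suppose the pairs with index less than $m$ are chosen. Let $P$ be a bounded projection onto $\mathrm{span}\{h_1,\dots,h_m,e_1,\dots,e_{m-1}\}$, and let $V=\mathrm{span}\{e_j^*;\ j<m\}$. Since $\|y_n^*P\|\to0$, the normalizations $z_n^*$ of $y_n^*-y_n^*P$ satisfy $\|z_n^*-y_n^*\|\to0$.

For large $n$ we have $\mathrm{dist}(z_n^*,V)>1/3$. Otherwise a subsequence of nearest points would converge to some $v\in V$ with $\|v\|\ge2/3$, while $w^*$ lower semicontinuity of the norm would give $\|v\|\le1/3$.

Take $e_m^*=z_n^*$ with $n\ge m$ so large that also $\|z_n^*-y_n^*\|<1/m$. The norm of $e_m^*$ on $\bigcap_{j<m}\ker e_j^*$ equals $\mathrm{dist}(e_m^*,V)>1/3$, which provides $e_m$. $\square$

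Put $\kappa(t)=\log(3+\omega(t)/t)$ and $\omega_0(t)=t\kappa(t)$. The function $\kappa\ge1$ is nonincreasing. The function $\omega_0$ is increasing, because $t\log(3+w/t)$ increases in both $t$ and $w$. As $t\downarrow0$ we have $\kappa(t)\to\infty$, $\omega_0(t)\to0$ and $t\kappa(t)^4/\omega(t)\to0$. Let

$$|u|_\omega=\sup_{x\ne y}\frac{|u(x)-u(y)|}{\omega(\|x-y\|)},\qquad\|u\|_\omega=\max\{\sup|u|,\,|u|_\omega\},$$

and define $|u|_{\omega_0}$ in the same way. Given $C,\varepsilon>0$, for all small $r>0$ and all functions $w$,

$$\sup|w|\le C\omega_0(r)\ \text{ and }\ |w|_{\omega_0}\le C\kappa(r)^3\quad\Longrightarrow\quad\|w\|_\omega\le\varepsilon.\tag{3}$$

Indeed, let $t=\|x-y\|$. The quotient defining $|w|_\omega$ is at most $2Cr\kappa(r)/\omega(r)$ if $t\ge r$, and at most $Ct\kappa(t)^4/\omega(t)$ if $t<r$.

For $v\in X$ set

$$[u]_v=\sup_{x\in X,\,t\neq0}\frac{|u(x+tv)-u(x)|}{|t|},\qquad\overline du(x,v)=\limsup_{t\downarrow0}\frac{u(x+tv)-u(x)}t .$$

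Let $\mathcal L$ consist of all $u:X\to\mathbb R$ such that $|u|_{\omega_0}<\infty$ and $[u]_v<\infty$ for each $v$ in the linear span of the $h_i$ and the $e_m$. This is a vector lattice containing the Lipschitz functions.

**Definition 2.2.** Let $n\in\mathbb N$, $S\subset X$ and $I\subset\mathbb N$. A function $u$ is *$n$-steep on $S$ along $I$* if there is $\gamma>0$, called a *margin*, such that for each $x\in S$ there are $m\in I$ and $\alpha\in[-1/n,1/n]$ with

$$\overline du(x,h_i+\alpha e_m)\le-n-\gamma,\qquad i=1,\dots,n .$$

The directions involved have norm at most $R_n=3+\max_{i\le n}\|h_i\|$. Steepness passes to smaller $n$, to larger $I$, and to finite unions of sets $S$. If $u\le g$ near $x$ and $u(x)=g(x)$, then $\overline du(x,\cdot)\le\overline dg(x,\cdot)$. In particular, the minimum of two $n$-steep functions is $n$-steep.

**Lemma 2.3.** *Let $u$ be continuous on $X$ and $n$-steep on $B^\circ(x;t)$. Let $i\le n$ and $\tau=t/(\|h_i\|+4)$. Then there is $y$ with $\|y-x-\tau h_i\|\le3\tau/n$ and $u(y)\le u(x)-n\tau$.*

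**Proof.** The set

$$S=\{(y,s);\ 0\le s\le\tau,\ \|y-x-sh_i\|\le3s/n,\ u(y)\le u(x)-ns\}$$

is closed and nonempty, and $\|y-x\|<t$ on it. By Ekeland's variational principle [6] there is $(y,s)\in S$ such that

$$(R_n+2)(s'-s)\le\|y'-y\|+|s'-s|\quad\text{for all }(y',s')\in S.$$

Suppose $s<\tau$, and let $v=h_i+\alpha e_m$ be given by steepness at $y$. Then $(y+\varepsilon v,s+\varepsilon)\in S$ for small $\varepsilon>0$, which violates the inequality. So $s=\tau$. $\square$

The next lemma copies a function $g$ into a function $u$ near a thin set, preserving steepness off that set.

**Lemma 2.4.** *For $k\in\mathbb N$, $C\ge1$ and $\varepsilon>0$ there is $r_0>0$ with the following property. Let $0<r\le r_0$ and $m\ge k$. Let $M$ be a nonempty closed set with $e_m^*(M)\subset c+\delta\mathbb Z$, where $\delta\ge r$, and let $U=\{\mathrm{dist}(\cdot,M)<r\}$. Let $u,g\in\mathcal L$ satisfy:*

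(a) *$|u|_{\omega_0}\le C$, $|g|_{\omega_0}\le C$, and $[u]_v\le C$ for $v=h_i\pm e_m/k$, $i\le k$;*

(b) *the oscillation of $g-u$ on $U$ is at most $C\omega_0(r)$;*

(c) *$u$ is $k$-steep on $U$ along some $I\not\ni m$ with margin $1/C$, and $g$ is $k$-steep on $U\setminus M$ along $I'$.*

*Then there is $w\in\mathcal L$ with $w\ge0$, $\|w\|_\omega\le\varepsilon$, and $w=0$ on $\{\mathrm{dist}(\cdot,M)\ge r/2\}$, such that $u+w-g$ is constant on a neighborhood of $M$ and $u+w$ is $k$-steep on $U\setminus M$ along $I\cup I'\cup\{m\}$.*

**Proof.** Write $R=R_k$ and $\kappa=\kappa(r)$. Adding a constant to $g$, assume that $0\le g-u\le Cr\kappa$ on $U$. Put

$$\chi=\big(1-2\,\mathrm{dist}(\cdot,M)/r\big)_+,\qquad G=2Cr\kappa\chi^2,\qquad\chi_0=(16C^2R\kappa)^{-1}.$$

For $\|v\|\le R$ we have

$$\limsup_{t\downarrow0}|G(x+tv)-G(x)|/t\le8CR\kappa\,\chi(x).\tag{4}$$

Let $B$ be the least positive integer multiple of $2/\delta$ such that

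$$2Cr\kappa\chi_0^2\,B/k\ge C+8CR\kappa+k+1.\tag{5}$$

As $\delta\ge r$, we have $B\le C_1\kappa^2/r$, where $C_1$ depends only on $k$ and $C$. The sawtooth function $W(t)=1-B\,\mathrm{dist}(t,c+2B^{-1}\mathbb Z)$ takes values in $[0,1]$ and equals $1$ on $c+\delta\mathbb Z$. Define

$$H=G\cdot(W\circ e_m^*),\qquad w=\min\{H,(g-u)_+\}.$$

We have $0\le H\le2C\omega_0(r)$, and $H$ has Lipschitz constant at most $8C\kappa+2CC_1\kappa^3$. So (3) gives $\|w\|_\omega\le\varepsilon$ if $r_0$ is small. On $U$ we have $u+w=\min\{u+H,g\}$. On $M$ we have $H=2Cr\kappa>g-u$, so $u+w=g$ near $M$.

It remains to show that $u+H$ is $k$-steep on $U$ along $I\cup\{m\}$. Let $x\in U$.

If $W(e_m^*(x))=0$ or $\chi(x)\le\chi_0$, use the directions $v$ given by the steepness of $u$. They lie in $\ker e_m^*$. Hence (4) gives $\overline dH(x,v)\le1/(2C)$, which is half the margin.

Otherwise choose the sign in $v=h_i\pm e_m/k$ so that $W\circ e_m^*$ decreases at rate $B/k$ from $x$. The sign does not depend on $i$. By (a), (4) and (5),

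$$\overline d(u+H)(x,v)\le C+8CR\kappa-G(x)B/k\le-k-1.\qquad\square$$

**Lemma 2.5.** *Let $k\le m<m'$ and $I\subset\mathbb N\setminus\{m,m'\}$. Let $(u_\sigma)_{\sigma\in\Sigma}$ be a finite family of bounded functions in $\mathcal L$. Let $S_n\subset X$, $1\le n<k$, be such that every $u_\sigma$ is $n$-steep on $S_n$ along $I$. Let $d:X\to[0,1]$ be $1$-Lipschitz and let $s,\varepsilon>0$. Then there are $\hat u_\sigma\in\mathcal L$, a closed set $M\not\ni0$ and an open set $V$ such that:*

(i) *$\{d>3s\}\subset V\subset\{d>2s\}$, and for some $\delta>0$ we have $e_m^*(M)\subset\delta\mathbb Z$ and $\{\mathrm{dist}(\cdot,M)<\delta/2\}\subset V$;*

(ii) *$\hat u_\sigma\ge u_\sigma$, with equality on $\{d\le s\}$, and $\|\hat u_\sigma-u_\sigma\|_\omega\le\varepsilon$;*

(iii) *each difference $\hat u_\sigma-\hat u_\tau$ is constant near each point of $M$;*

(iv) *each $\hat u_\sigma$ is $k$-steep on $V\setminus M$ and $n$-steep on $S_n$, $n<k$, along $I\cup\{m,m'\}$.*

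**Proof.** Let $R=R_k$. Fix $\eta\in(0,1)$ such that $\eta R$ is less than half of each of the given margins. Fix $C_0\ge1$ with $|u_\sigma|_{\omega_0}\le C_0$ for all $\sigma$. Fix $K$ such that

$$K/k\ge k+1+R+[u_\sigma]_v$$

for all $\sigma$ and all $v=h_i\pm e_m/k$ or $v=h_i\pm e_{m'}/k$, $i\le k$. Put $\nu=|\Sigma|\,2^{|\Sigma|+1}$. For a small parameter $a>0$ let

$$\theta=C_0\omega_0(a),\qquad\delta=\frac{\eta a}{4K\nu},\qquad r=\delta/2 .$$

We assume $3\theta<s$. Note that $a\le\theta$.

*Step 1: cells and valleys.* Partition $X$ into finitely many nonempty *cells* according to the integer parts of $d/\theta$ and of all the $u_\sigma/\theta$. The *color* of a cell is the list of parities of these integers.

Between points at distance at most $a$, each of the functions $d,u_\sigma$ changes by at most $\theta$. Hence distinct cells of the same color are at distance at least $a$. Also, each of these functions oscillates by at most $3\theta$ on the $a/2$-neighborhood of a cell.

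Split $\delta\mathbb Z$ into $\nu$ progressions of step $\nu\delta$, one for each pair consisting of an index $\sigma$ and a color. For a cell $P$, let $Z_{\sigma,P}$ be the progression assigned to $\sigma$ and the color of $P$. Let $Z'=\delta/2+\delta\mathbb Z$ and

$$w_{\sigma,P}(x)=\eta\,\mathrm{dist}(x,P)+K\,\mathrm{dist}(e_m^*(x),Z_{\sigma,P})+K\,\mathrm{dist}(e_{m'}^*(x),Z'),$$

$$w_\sigma=\min_Pw_{\sigma,P},\qquad\tilde u_\sigma=u_\sigma+\min\{w_\sigma,\ \eta(d-s)_+\}.$$

Using the cell that contains $x$, we get $0\le w_\sigma(x)\le K\nu\delta=\eta a/4$. Thus $\tilde u_\sigma=u_\sigma+w_\sigma$ on $\{d>2s\}$. The function $\tilde u_\sigma-u_\sigma$ is $(1+2K)$-Lipschitz, so (3) gives $\|\tilde u_\sigma-u_\sigma\|_\omega\le\varepsilon/2$ for small $a$.

Define the closed sets

$$M_{\sigma,P}=\{x;\ w_\sigma(x)=w_{\sigma,P}(x),\ e_m^*(x)\in Z_{\sigma,P},\ e_{m'}^*(x)\in Z'\},$$

and let $U_{\sigma,P}$ be their open $r$-neighborhoods. On $M_{\sigma,P}$ we have $\mathrm{dist}(\cdot,P)\le a/4$, so on $U_{\sigma,P}$ we have $\mathrm{dist}(\cdot,P)<a/2$. The sets $U_{\sigma,P}$ are pairwise disjoint. Indeed, different progressions are at least $\delta$ apart, and different pairs with the same progression have cells at least $a$ apart.

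Call $(\sigma,P)$ *active* if $M_{\sigma,P}$ meets $\{d>3s\}$. In that case $d>2s$ on $U_{\sigma,P}$. Let $M$ be the union of the active $M_{\sigma,P}$, and let $V$ be the union of $\{d>3s\}$ and the active $U_{\sigma,P}$. Then (i) holds, and $0\notin M$ because $0\notin Z'$.

*Step 2: steepness of $\tilde u_\sigma$.* The directions witnessing the steepness of $u_\sigma$ on $S_n$ are annihilated by $e_m^*$ and $e_{m'}^*$. Along them $\tilde u_\sigma-u_\sigma$ changes at rate at most $\eta R$. So $\tilde u_\sigma$ is $n$-steep on $S_n$ along $I$.

Now let $d(x)>2s$ and $x\notin\bigcup_PM_{\sigma,P}$. Choose $P$ with $w_\sigma(x)=w_{\sigma,P}(x)$. One of the last two terms of $w_{\sigma,P}$ is positive at $x$. With a suitable sign, it decreases at rate $K/k$ along $v=h_i\pm e_m/k$ or $v=h_i\pm e_{m'}/k$, while the other stays constant. Therefore

$$\overline d\tilde u_\sigma(x,v)\le[u_\sigma]_v+R-K/k\le-k-1,\qquad i\le k.\tag{6}$$

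If $e_m^*(x)\notin\bigcup_PZ_{\sigma,P}$, the index $m$ can be used.

*Step 3: copying the valleys.* Let $(\sigma,P)$ be active and $\tau\ne\sigma$. By Step 2, $\tilde u_\tau$ is $k$-steep on $U_{\sigma,P}$ along $\{m\}$ with margin $1$, and $\tilde u_\sigma$ is $k$-steep on $U_{\sigma,P}\setminus M_{\sigma,P}$ along $\{m,m'\}$. The oscillation of $\tilde u_\sigma-\tilde u_\tau$ on $U_{\sigma,P}$ is at most

$$6\theta+a/2\le7C_0\omega_0(a)\le7C_0(8K\nu/\eta)\,\omega_0(r).$$

So the hypotheses of Lemma 2.4 hold for $u=\tilde u_\tau$, $g=\tilde u_\sigma$, the set $M_{\sigma,P}$ and the index $m'$, with a constant $C$ independent of $a$. For small $a$ the lemma gives a correction $w$ with $\|w\|_\omega\le\varepsilon/2$.

Let $\hat u_\tau$ be $\tilde u_\tau$ plus the corrections for all active $(\sigma,P)$ with $\sigma\ne\tau$. The corrections are nonnegative and have disjoint supports, so their sum equals their maximum. This gives (ii).

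Near a point of an active $M_{\sigma,P}$, every $\hat u_\tau$ differs from $\tilde u_\sigma$ by a constant. This gives (iii) and, by Step 2, $n$-steepness on $S_n\cap M$. On the rest of an active $U_{\sigma,P}$, every $\hat u_\tau$ is $k$-steep. Near any other point $\hat u_\tau=\tilde u_\tau$, so Step 2 applies. If such a point is in $V$, it has $d>3s$ and lies in no $M_{\tau,P}$, so (6) holds there. This proves (iv). $\square$

We need a smooth majorant of $\|y\|^2$ near $0$. Take a Lipschitz β-smooth bump $b$ with $b(0)=1$ and $b(y)=0$ for $\|y\|\ge1$, and put

$$\Lambda(y)=\sum_{n\ge0}4^{1-n}\big(1-b(2^ny)\big)^2 .$$

The series of derivatives converges uniformly in norm, so $\Lambda$ is Lipschitz and β-smooth. Also $\Lambda(0)=0$ and $\Lambda(y)\ge\min\{\|y\|^2,1\}$.

We now build the switch.

**Lemma 2.6.** *Let $k\in\mathbb N$, $p\in X^*$, $z\in X$, and let $I=\{m_0<m_1<\dots\}$ with $m_0\ge k$. For each $r\in(0,1/8)$ there are a closed set $T$ with $z\in T\subset B(z;r)$ and functions $g_0,g_1\in\mathcal L$ such that:*

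(i) *$|g_0|_{\omega_0}$ and $|g_1|_{\omega_0}$ are bounded independently of $r$, and $e_{m_1}^*(T-z)\subset\frac12\mathbb Z$;*

(ii) *$g_0$ and $g_1$ are $k$-steep on $B(z;2r)\setminus T$ along $I$;*

(iii) *$g_1-p$ has a local minimum at $z$;*

(iv) *$\overline dg_0(x,h)\le p(h)$ and $\overline dg_1(x,h)\le p(h)$ for $x\in T$ and $h\in\bigcap_{m\in I}\ker e_m^*$;*

(v) *$\liminf_{y\to x}(g_0(y)-g_0(x))/\|y-x\|\le-k(1+\|p\|)$ for $x\in T$;*

(vi) *there is a Lipschitz β-smooth $\psi$ with $\psi(0)=0$ and $0\le(g_1-g_0)(x+y)\le\psi(y)$ for all $x\in T$, $y\in X$.*

**Proof.** Choose $b_j>0$ with $b_1=1/4$, $b_{j+1}\le b_j/4$ and $\kappa(b_j)\ge j$. For $j\ge1$ put

$$a_j(x)=\mathrm{dist}\big(e^*_{m_j}(x-z),2b_j\mathbb Z\big)\in[0,b_j],\qquad\xi_j=2a_j+4a_{j+1}-b_{j+1}.$$

Let $\rho=\sum_ja_j$ and $\xi=\sup_j\xi_j$. The function $\xi$ is $6$-Lipschitz. Since $\xi_j\to0$, we have $\xi\ge0$, and the supremum is attained wherever it is positive.

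At most $\kappa(t)$ indices $j$ satisfy $b_j\ge t$. Hence $\sum_j\min\{t,b_j\}\le3\omega_0(t)$, and $|\rho|_{\omega_0}\le3$. Along a vector in the span of the $h_i$ and the $e_m$, only finitely many $a_j$ vary. So $\rho\in\mathcal L$.

Let $K=3k\big(k+1+R_k(1+\|p\|)\big)$ and $\ell(x)=r-\|x-z\|-K|e^*_{m_0}(x-z)|$. Define

$$g_1=p+K\rho+\min\{0,\ell\},\qquad g_0=g_1-K\xi,\qquad T=\{\rho=0,\ \ell\ge0\}.$$

Properties (i), (iii) and (iv) are immediate from these formulae.

For (ii), let $x\in B(z;2r)\setminus T$ and let $g$ be $g_0$ or $g_1$. We find $m\in I$ and a sign such that, for $v=h_i\pm e_m/k$ and $i\le k$,

$$\overline dg(x,v)\le R_k(1+\|p\|)-K/k\le-k-1 .$$

If $\ell(x)<0$, take $m=m_0$ and the sign that increases $|e_{m_0}^*(\cdot-z)|$.

Otherwise $\rho(x)>0$. If $g=g_1$ or $\xi(x)=0$, then $g\le p+K\rho$ with equality at $x$. Take $m=m_j$ with $a_j(x)>0$, and the sign that decreases $a_j$.

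In the remaining case $g=g_0$ and $\xi(x)=\xi_j(x)$ for some $j$. We claim that $a_j(x)<b_j$. For $j=1$ this follows from $\|x-z\|<1/4$. For $j\ge2$, the equality $a_j(x)=b_j$ would give

$$\xi_j(x)\le2b_j+3b_{j+1}<3b_j\le\xi_{j-1}(x),$$

which is impossible. Now $g_0\le p+K(\rho-\xi_j)$ with equality at $x$, and $a_j$ enters this majorant with coefficient $-K$. Take $m=m_j$ and the sign that increases $a_j$. This proves (ii).

For (v), let $x\in T$ and $y=x+b_{j+1}e_{m_{j+1}}$. Then $\rho(y)=b_{j+1}$, $\xi(y)\ge3b_{j+1}$ and $\xi(x)=0$. Hence

$$g_0(y)-g_0(x)\le(3\|p\|-2K)b_{j+1}\le-(2K/3-\|p\|)\,\|y-x\|.$$

Since $2K/3-\|p\|\ge k(1+\|p\|)$, letting $j\to\infty$ gives (v).

For (vi), put $c_j=b_{j+1}/6$ and $\theta_j(t)=(t^2+c_j^2)^{1/2}-c_j$. Define a Lipschitz map $\Phi:X\to c_0$ by

$$\Phi(y)=\big(\Lambda(y),\ \theta_1(e_{m_1}^*(y)),\ \theta_2(e_{m_2}^*(y)),\dots\big).$$

For $x\in T$ we have $a_j(x+y)\le|e_{m_j}^*(y)|\le\theta_j(e_{m_j}^*(y))+c_j$. Therefore $\xi(x+y)\le6\|\Phi(y)\|_\infty$.

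Each coordinate of $\Phi$ is β-smooth. For directions in a set $Q\in\beta$, the difference quotients and the derivatives of $\theta_j\circ e^*_{m_j}$ are bounded at all points by $\sup_Q|e_{m_j}^*|$, and this bound tends to $0$ as $j\to\infty$. Consequently the difference quotients of $\Phi$ at each point converge in $c_0$ uniformly over $h\in Q$, and $y\mapsto\Phi'(y)h$ is continuous uniformly over $h\in Q$. Moreover $\Phi(0)=0$, $\Phi'(0)=0$, and $\Phi(y)\ne0$ for $y\ne0$.

Since $c_0$ has a separable dual, it has an equivalent norm $N\ge\|\cdot\|_\infty$ that is $C^1$ away from $0$; see [5]. Put $\psi=6K\,N\circ\Phi$. Away from $0$, the chain rule shows that $\psi$ is β-differentiable with norm-to-$\beta^*$ continuous derivative. The same holds at $0$, with $\psi'(0)=0$, because $N$ is Lipschitz and $\Phi'(0)=0$. $\square$

**Proof of Proposition 1.4.** For each $k$ choose $i_k$ with $\|h_{i_k}\|\le1$ and $p_k(h_{i_k})\ge\|p_k|_Y\|/2$. Choose disjoint infinite sets $I_k\subset\mathbb N$ with $\min I_k\ge\max\{k,i_k\}$.

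*Step 1: the induction.* We construct closed sets $M_k,T_k$, open sets $V_k$, numbers $t_k>0$, and bounded functions $u_k^A\in\mathcal L$ that depend only on $A\cap\{1,\dots,k\}$. Write

$$F_k=\bigcup_{n\le k}(M_n\cup T_n),\qquad d_k=\min\{1,\mathrm{dist}(\cdot,F_k)\}.$$

Start with $u_0^A=0$, $F_0=\emptyset$, $d_0=1$ and $t_0=1$. We require the following for $k\ge1$.

(P1) $M_k$ and $T_k$ are disjoint subsets of $V_k\setminus\{0\}$, each contained in a union of equally spaced parallel closed hyperplanes. The set $V_k$ misses $F_{k-1}$. It contains $\{d_{k-1}>t_{k-1}/2\}$ and the open $2t_k$-neighborhood of $M_k\cup T_k$. Also $t_k\le t_{k-1}/2$.

(P2) $0\le u_k^A-u_{k-1}^A\le2^{-k}\min\{t_{k-1},d_{k-1}\}^2$ and $\|u_k^A-u^A_{k-1}\|_\omega\le2^{-k}$.

(P3) For $n\le k$, the function $u_k^A$ is $n$-steep on $V_n\setminus(M_n\cup T_n\cup\dots\cup T_k)$ along $I_1\cup\dots\cup I_k$.

(P4) Near each point of $M_k$, any two of the functions $u_k^A$ differ by a constant.

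(P5) $T_k\subset B^\circ(z_k;1/k)$. This set, together with functions $g_{k,0},g_{k,1}$, is given by Lemma 2.6 for $k$, $p_k$, a point $z_k'$ and a subset of $I_k$. Near $T_k$, the function $u_k^A$ differs by a constant from $g_{k,1}$ if $k\in A$, and from $g_{k,0}$ if $k\notin A$.

Suppose stage $k-1$ is complete. The set $F_{k-1}$ is closed and nowhere dense. So we can choose $s\in(0,t_{k-1}/6]$ such that $\{d_{k-1}>3s\}$ meets $B^\circ(z_k;1/k)$. Let $\varepsilon=2^{-k-1}s^2$, and let $m<m'$ be the first two elements of $I_k$. Apply Lemma 2.5 to the finitely many functions $u_{k-1}^A$, with $d=d_{k-1}$ and with the sets from (P3) as the $S_n$. We obtain functions $\hat u^A$ and sets $M_k,V_k$.

As $M_k$ is closed and nowhere dense, the open set

$$\big(V_k\cap B^\circ(z_k;1/k)\big)\setminus(M_k\cup\{0\})$$

contains a point $z_k'$, and hence $B(z_k';2r)$ for all small $r$. Lemma 2.6, applied with $I_k\setminus\{m,m'\}$, gives $T_k$, $g_{k,0}$ and $g_{k,1}$.

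Let $g=g_{k,1}$ if $k\in A$, and $g=g_{k,0}$ otherwise. The oscillation of $g-\hat u^A$ on $B(z'_k;2r)$ is at most $4|g-\hat u^A|_{\omega_0}\,\omega_0(r)$. So Lemma 2.4 applies to $\hat u^A$, $g$, $T_k$ and the index $m_1$ of Lemma 2.6, with $C$ independent of $r$. Fix $r$ so small that all the resulting corrections $w$ have $\|w\|_\omega\le\varepsilon$, and put $u_k^A=\hat u^A+w$.

The total increment $u_k^A-u_{k-1}^A$ is nonnegative, vanishes on $\{d_{k-1}\le s\}$, and has $\|\cdot\|_\omega$-norm at most $2^{-k}s^2$. This gives (P2). Where $0<\mathrm{dist}(\cdot,T_k)<r$, the function $u_k^A$ is $k$-steep. Near each point with $\mathrm{dist}(\cdot,T_k)\ge r$ it equals $\hat u^A$. This gives (P3) and (P4). Property (P5) holds by construction, and a small $t_k$ completes (P1).

Put $f_A=\lim_ku_k^A$ and $E=\bigcup_kF_k$. By (P2), $0\le f_A\le1$, $|f_A|_\omega\le1$, and

$$0\le f_A-u_k^A\le\min\{t_k,d_k\}^2.\tag{7}$$

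*Step 2: points outside $E$.* Let $x\notin E$. We claim that

$$B^\circ(x;t_n)\subset V_n\quad\text{for infinitely many }n.\tag{8}$$

Take any $k$. If $d_{k-1}(x)\ge t_{k-1}$, the inclusion holds for $n=k$ by (P1). Otherwise $\mathrm{dist}(x,M_n\cup T_n)<t_{k-1}\le t_n$ for some $n<k$, and the inclusion holds for this $n$. A fixed $n$ can arise in the second way for only finitely many $k$, since $x\notin M_n\cup T_n$. This proves (8).

Fix $i$, take $n\ge i$ as in (8), and let $t=\min\{t_n,d_n(x)\}>0$. By (P3), $u_n^A$ is $n$-steep on $B^\circ(x;t)$. Let $\tau$ and $y$ be given by Lemma 2.3. Since $\min\{t_n,d_n(y)\}\le2t$, (7) yields

$$\Big\|\frac{y-x}\tau-h_i\Big\|\le\frac3n,\qquad\frac{f_A(y)-f_A(x)}\tau\le-n+4t(\|h_i\|+4).$$

Letting $n\to\infty$ gives $d^-f_A(x,h_i)=-\infty$. The function $d^-f_A(x,\cdot)$ is lower semicontinuous, so it equals $-\infty$ on $Y$. A locally Lipschitz minorant touching $f_A$ at $x$ would force $d^-f_A(x,0)\ge0$. Hence $D^-_\beta f_A(x)=\emptyset$. So (i) holds off $E$.

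*Step 3: points of $E$.* Let $x\in M_k\cup T_k$ and $A,A'\subset\mathbb N$. By (7), (P4), (P5) and Lemma 2.6(vi), for small $y$,

$$\big|\big(f_A(x+y)-f_A(x)\big)-\big(f_{A'}(x+y)-f_{A'}(x)\big)\big|\le\Psi(y),$$

where $\Psi=\Lambda+\psi$. The function $\Psi$ is nonnegative, Lipschitz and β-smooth, with $\Psi(0)=0$. Hence $\Psi'(0)=0$, and $d^-f_A(x,\cdot)=d^-f_{A'}(x,\cdot)$.

If $f_A-g$ has a local minimum at $x$, then so does $f_{A'}-\big(g-\Psi(\cdot-x)\big)$. Therefore $D^-_\beta f_A(x)\subset D^-_\beta f_{A'}(x)$, and equality follows by symmetry. This completes (i).

If $k\in A$, then $f_A-p_k$ has a local minimum at $z_k'$, by (7), (P5) and Lemma 2.6(iii). This proves (ii).

*Step 4: limits of subgradients.* Let $x_j,q_j,l_j$ be as in (iii). By Step 2, $x_j\in M_{k_j}\cup T_{k_j}$ for some $k_j$. Each $F_k$ is closed and misses $x$, so $k_j\to\infty$. By the definition of rank and by (7),

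$$\|q_j\|\le l_j,\qquad q_j(v)\le\overline du^A_{k_j}(x_j,v)\quad\text{for all }v\in X.\tag{9}$$

After passing to a subsequence, one of two cases occurs.

*Case 1: $x_j\in M_{k_j}$ for all $j$.* Take $n$ as in (8). For large $j$ we have $k_j>n$ and $x_j\in V_n\setminus F_n$. By (P1), $x_j$ lies in none of the sets $T_k$. So (P3) and (9) give

$$q_j(h_i)\le-n+3l_j/n,\qquad i\le n.$$

For $i=1$ this says that $l_j\ge n^2/3$. As $n$ can be arbitrarily large, $l_j\to\infty$ and $\limsup_jl_j^{-1}q_j(h_i)\le0$ for all $i$. By density and (9), the last inequality holds for all $h\in Y$. Applying it to $\pm h$ gives (iii.1).

*Case 2: $x_j\in T_{k_j}$ for all $j$.* Then $z_{k_j}\to x$. Lemma 2.6(iv) and (9), applied to $\pm h_i$, give

$$q_j(h_i)=p_{k_j}(h_i),\qquad i\le\max\{k_j,i_{k_j}\}.$$

In particular $l_j\ge q_j(h_{i_{k_j}})\ge\|p_{k_j}|_Y\|/2$. If $k_j\in A$ for infinitely many $j$, we have (iii.2).

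Otherwise Lemma 2.6(v) and (7) force $l_j\ge k_j(1+\|p_{k_j}\|)$ for large $j$. Then $|l_j^{-1}q_j(h_i)|\le\|h_i\|/k_j$ for $i\le k_j$, and (iii.1) follows. $\square$

## 3. G-subdifferential and Clarke subdifferential

**Proof of Theorem 1.1.** Take $Y=X$, with a dense sequence $(h_i)$ such that $h_1=0$. By (J), $X$ is infinite dimensional. So for each $l\in\mathbb N$ there is a countable set $Q_l$ of functionals of norm exactly $l$ that is $w^*$ dense in $lB_{X^*}$. Let $(z_k,p_k)$ list each element of $\{h_i;\ i\in\mathbb N\}\times\bigcup_lQ_l$ infinitely often. Proposition 1.4 provides $E$ and the family $(f_A)$. Neither depends on $\varphi$.

Let $\varphi$ be continuous. For $l\in\mathbb N$ put

$$\Gamma_l=\{(y,y^*);\ y^*\in D^-_{\beta,l}\varphi(y)\}\subset X\times lB_{X^*}.$$

These sets are separable and metrizable in the norm $\times\,w^*$ topology. They are not all empty, by the smooth variational principle [5]. So there are triples $(y_n,y_n^*,\nu_n)$ with $(y_n,y^*_n)\in\Gamma_{\nu_n}$, such that each point of each $\Gamma_l$ is the limit of a subsequence along which $\nu_n=l$. Choose $k(1)<k(2)<\dots$ with

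$$\|z_{k(n)}-y_n\|<\frac1n,\qquad\|p_{k(n)}\|=\nu_n,\qquad|(p_{k(n)}-y_n^*)(h_i)|<\frac1n\quad(i\le n).\tag{10}$$

Put $A=\{k(n);\ n\in\mathbb N\}$ and $f_\varphi=f_A$. Assertion (i) follows from Proposition 1.4(i).

Let $x\notin E$ and $c\ge1$. In view of (1), (2) and $0\in\partial_G^\infty\varphi(x)$, assertion (ii) will follow from

$$L_c\varphi(x)\subset L_{2c}f_A(x),\qquad L^\infty_c\varphi(x)\subset L^\infty_{2c}f_A(x),\tag{11}$$

$$L_cf_A(x)\subset L_{2c}\varphi(x),\qquad L^\infty_cf_A(x)\subset L^\infty_{2c}\varphi(x)\cup\{0\}.\tag{12}$$

We treat regular and singular limits together: below, either $\lambda_j=1$ for all $j$, or $1\le\lambda_j\to\infty$.

For (11), let $p=w^*\text{-}\lim\lambda_j^{-1}q_j$ with $q_j\in D^-_{\beta,\lambda_jc}\varphi(x_j)$ and $x_j\to x$. There are $n_j\ge j$ with $\nu_{n_j}=\lceil\lambda_jc\rceil<2\lambda_jc$ and

$$\|y_{n_j}-x_j\|<1/j,\qquad|(y^*_{n_j}-q_j)(h_i)|<1/j\quad(i\le j).$$

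By (10) and Proposition 1.4(ii), the functionals $p_{k(n_j)}$ are subgradients of $f_A$ of rank $2\lambda_jc$, at points converging to $x$. The sequence $\lambda_j^{-1}p_{k(n_j)}$ is bounded and converges to $p$ at every $h_i$. Hence it converges to $p$ in the $w^*$ topology. This proves (11).

For (12), let $p=w^*\text{-}\lim\lambda_j^{-1}q_j$ with $q_j\in D^-_{\beta,\lambda_jc}f_A(x_j)$ and $x_j\to x$. Apply Proposition 1.4(iii) with $l_j=\lambda_jc$.

Alternative (iii.1) can occur only when $\lambda_j\to\infty$, and then $p=0$.

Under (iii.2), write $k_j=k(n_j)$. By (10), $y_{n_j}\to x$ and $\nu_{n_j}\le2\lambda_jc$. So $y^*_{n_j}\in D^-_{\beta,2\lambda_jc}\varphi(y_{n_j})$. The bounded sequence $\lambda_j^{-1}y_{n_j}^*$ converges to $p$ at every $h_i$, hence in the $w^*$ topology. This proves (12). $\square$

**Proof of Theorem 1.2.** Assume (a). If $g$ is β-smooth and $x_n\to x$, then $g'(x_n)-g'(x)$ is $\beta^*$-null, hence norm null. So $g'$ is norm continuous, and $g$ is $l$-Lipschitz near $x$ for every $l>\|g'(x)\|$. It follows that

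$$D^-_{\beta,k}f(x)\subset D^-_\beta f(x)\cap kB_{X^*}\subset D^-_{\beta,2k}f(x),$$

which gives (b).

For continuous $f$, the convergence $x_j\to_fx$ is ordinary convergence. So under (b) the right hand sides of (1) and (2) depend only on the multifunction $D^-_\beta f$. This gives (c), (d) and (e).

Finally, suppose that (a) fails, that is, (J) holds. Take $h\in X$ and $p\in X^*$ with $\|h\|=\|p\|=p(h)=1$. Apply Proposition 1.4 with any modulus, with $Y=\mathbb Rh$ and $z_k=0$, and with $p_k=0$ for even $k$ and $p_k=kp$ for odd $k$. The functions $f=f_{\mathbb N}$ and $g=f_\emptyset$ have the same β-subdifferential at every point.

Proposition 1.4(ii) gives $0\in L_1f(0)$ and $p\in L_2^\infty f(0)$. Hence

$$0\in\partial_Gf(0),\qquad p\in\partial^\infty_Gf(0),\qquad\partial_Cf(0)\ne\emptyset .$$

For $g$ only alternative (iii.1) is possible, and $0\notin E$. So for all $c$ the set $L_cg(0)$ is empty and every element of $L_c^\infty g(0)$ annihilates $h$. Hence

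$$\partial_Gg(0)=\emptyset,\qquad p\notin\partial_G^\infty g(0),\qquad\partial_Cg(0)=\emptyset .$$

Thus (c), (d) and (e) all fail. $\square$

**Proof of Corollary 1.3.** If (J) fails, then, as above, a β-smooth bump on $X$ is of class $C^1$. A space with such a bump is Asplund [5]. This settles the first case.

If $\dim X=\infty$, the Josefson–Nissenzweig theorem ([8], Chapter XII) provides a normalized $w^*$-null sequence in $X^*$. Being bounded, it converges to $0$ uniformly on compact sets. This is (J) for the Hadamard bornology. $\square$
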